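# Partitioning an LRU Cache among Content Providers: Finite-Size Guarantees under Poisson Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an LRU cache of size $C$ that serves $K\ge2$ content providers should be shared or partitioned. Dehghan, Chu, Nain and Towsley showed that partitioning is at least as good in a large-system limit with smooth popularity profiles. We compare the two designs at every size and for all popularities, assuming finitely many unit-size files, independent Poisson requests and steady state.

Suppose the catalogs are disjoint and provider $k$ has $n_k$ files. We prove that a partition with at most $\sum_k(\ln n_k+4)$ spare slots gives every provider at least its hit rate under sharing. With $\frac12\ln(1/\varepsilon)+\frac52$ spare slots per provider, each keeps a fraction $1-\varepsilon$ of that rate. With no spare slots and $K\le C$, each loses a fraction at most $\frac K{2C}(\ln\frac CK+7)$. In the worst case, the leading terms of the first two bounds are optimal within a factor $K/(K-1)$, and the third bound has the optimal order when $C/K$ is large. For overlapping catalogs, we extend the $1-\varepsilon$ guarantee to every individual file at a further cost of $\ln C+7$ slots.

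## I. Introduction

A network cache usually holds files from many content providers (CPs). Its operator can let all files compete in one Least Recently Used (LRU) list, or give each provider a slice of its own. Slices isolate providers and can be priced separately. However, a provider confined to a slice cannot borrow space during a run of requests for its unpopular files. The operator therefore needs to know *how much memory, or how much hit rate, isolation can cost*.

Chu et al. [1] studied this question within the characteristic time (CT) approximation [2], [3]. Dehghan, Chu, Nain and Towsley [4, Theorem 2] gave an asymptotic answer for LRU itself. They fix the number of providers, generate each provider's popularities from a fixed smooth profile, and let the catalogs and the cache grow in proportion. For disjoint catalogs, they show that in the limit the best partition has at least the total utility of sharing. Their theorem gives no guarantee for a given finite cache. The later comparison by Tan et al. [5] is also asymptotic, and assumes regular heavy-tailed popularities.

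We keep the Poisson request model of [4], but remove both the limit and the assumptions on popularity. Our contributions are the following.

- For disjoint catalogs, we show that logarithmically many spare slots per provider make partitioning at least as good as sharing for all providers simultaneously, with no error term. If a relative loss $\varepsilon$ is acceptable, the number of spare slots depends on neither the cache size nor the catalog sizes (Theorem 2(a),(b)).
- For disjoint catalogs and no spare slots, we bound the loss of every provider uniformly over all popularities. The bound tends to zero whenever $K=o(C)$, which implies the theorem of [4] (Theorem 2(c)).
- For overlapping catalogs, we show that any grouping of the files can be given slices that retain a fraction $1-\varepsilon$ of every file's hit probability, with logarithmic overhead (Theorem 3).
- We prove worst-case lower bounds that match the orders of these results (Theorems 4 and 5). In particular, sharing can strictly beat every partition by provider in arbitrarily large systems.

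Section II gives the model and compares LRU with its CT approximation. Section III proves the allocation guarantees, and Section IV states the lower bounds. Section V discusses open questions and earlier work, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Setting and Basic Model

Let $S$ be a finite set of unit-size files. Requests for different files form independent Poisson processes, with rate $\lambda_i>0$ for file $i$. CP $k$, $k=1,\dots,K$, serves a nonempty set $S_k$ of $n_k$ files, and $S=\bigcup_kS_k$. Throughout, $K\ge2$, the shared cache has size $1\le C<|S|$, and all cache and slice sizes are integers.

**LRU in steady state.** The *age* $X_i$ of file $i$ is the time since its last request. The ages are independent exponential variables with distribution functions
$$\pi_i(t)=1-e^{-\lambda_it}.$$
An LRU cache of size $m$ that serves $V\subseteq S$ holds the $m$ youngest files of $V$, or all of them if $m\ge|V|$. Let $q_i(V,m)$ be the probability that file $i$ is absent. Poisson arrivals see time averages, so this is also the miss probability of file $i$. The hit rate is
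$$h(V,m)=\sum_{i\in V}\lambda_i\bigl(1-q_i(V,m)\bigr).$$

Let $\tau_m(V)$ be the $m$th smallest age in $V$. For $1\le m<|V|$, file $i$ is absent exactly when $X_i>\tau_m(V\setminus\{i\})$. This gives the known formula $q_i(V,m)=\mathbb E e^{-\lambda_i\tau_m(V\setminus\{i\})}$ [6], [7]. Since $\tau_m(V)\le\tau_m(V\setminus\{i\})\le\tau_{m+1}(V)$,
$$\mathbb E e^{-\lambda_i\tau_{m+1}(V)}\le q_i(V,m)\le\mathbb E e^{-\lambda_i\tau_m(V)}.\tag{1}$$
The upper bound also holds, trivially, for $m=|V|$.

**Characteristic time.** Put $M_V(t)=\sum_{i\in V}\pi_i(t)$. For real $c\in[0,|V|)$, the characteristic time $T_V(c)$ solves $M_V(T)=c$. The CT miss rate and hit rate are
$$\Psi_V(c)=M_V'(T_V(c)),\qquad \Phi_V(c)=\sum_{i\in V}\lambda_i-\Psi_V(c).$$
By continuity we set $T_V(|V|)=\infty$ and $\Psi_V(|V|)=0$.

The derivative of $\Psi_V$ is $M_V''/M_V'$ evaluated at $T_V(c)$. It is negative, and it is nondecreasing because $(M_V'')^2\le M_V'M_V'''$ by the Cauchy–Schwarz inequality. Hence $\Psi_V$ is decreasing and convex, and $\Phi_V$ is increasing and concave with $\Phi_V(0)=0$, as observed in [4].

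Our main tool is an exact integration-by-parts identity for the age of the oldest cached file.

**Lemma 1.** *Let $1\le m\le|V|$ and $\tau=\tau_m(V)$, and let $J$ be the file with $X_J=\tau$. If $\psi\in C^1[0,\infty)$ and $\psi,\psi'$ grow at most polynomially, then*
$$\mathbb E\bigl[(M_V(\tau)-m+\pi_J(\tau))\,\psi(\tau)\bigr]=\mathbb E\Bigl[\frac{\pi_J(\tau)}{\lambda_J}\,\psi'(\tau)\Bigr].\tag{2}$$

*Proof.* See Appendix A. ∎

The terms involving $J$ satisfy
$$0\le\pi_J(\tau)\le1,\qquad 0\le\pi_J(\tau)/\lambda_J\le\tau.\tag{3}$$
These bounds hold whatever the rates are, which is why we need no assumption on popularity. They imply that a few extra slots let a real LRU cache deliver what the CT approximation predicts.

**Theorem 1.** *Let $|V|=n$, $0<c\le n$ and $0<\varepsilon<1$.*

*(a) If $m\ge c+1+\frac12\ln(1/\varepsilon)$, then $q_i(V,m)\le\max\{e^{-\lambda_iT_V(c)},\varepsilon\}$ for all $i\in V$. Consequently, $h(V,m)\ge(1-\varepsilon)\Phi_V(c)$.*

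*(b) If $m\ge c+\ln n+\frac52$, then $h(V,m)\ge\Phi_V(c)$.*

*Proof.* See Appendix B. ∎

## III. Allocating the Cache among Content Providers

We treat disjoint catalogs first and then allow files to be served by several providers.

### A. Providers with Distinct Files

Suppose $S_1,\dots,S_K$ are disjoint. Under sharing, CP $k$ has hit rate
$$h_k^{(s)}=\sum_{i\in S_k}\lambda_i\bigl(1-q_i(S,C)\bigr).$$
A *partition* gives CP $k$ an LRU slice of size $C_k$, and hence hit rate $h(S_k,C_k)$. We size the slices using
$$c_k=\sum_{i\in S_k}\bigl(1-q_i(S,C+1)\bigr),$$
the mean number of files of CP $k$ in a shared cache with one more slot. Note that $0<c_k\le n_k$ and $\sum_kc_k=C+1$.

**Lemma 2.** *For every $k$, $h_k^{(s)}\le\Phi_{S_k}(c_k)$.*

*Proof.* Let $\tau=\tau_{C+1}(S)$. The lower bound in (1) and Jensen's inequality give
$$h_k^{(s)}\le\mathbb E\sum_{i\in S_k}\lambda_i\pi_i(\tau)=\mathbb E\,\Phi_{S_k}(M_{S_k}(\tau))\le\Phi_{S_k}\bigl(\mathbb EM_{S_k}(\tau)\bigr).$$
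The upper bound in (1), with $m=C+1$, gives $\mathbb EM_{S_k}(\tau)\le c_k$. ∎

The following is our main result.

**Theorem 2.** *Assume disjoint catalogs with arbitrary Poisson request rates, and let $0<\varepsilon<1$.*

*(a) There is a partition with*
$$\sum_kC_k\le C+\sum_k(\ln n_k+4)\quad\text{and}\quad h(S_k,C_k)\ge h_k^{(s)}\ \text{ for all }k.$$

*(b) There is a partition with*
$$\sum_kC_k\le C+\frac K2\Bigl(\ln\frac1\varepsilon+5\Bigr)\quad\text{and}\quad h(S_k,C_k)\ge(1-\varepsilon)h_k^{(s)}\ \text{ for all }k.$$

*(c) If $K\le C$, there is a partition with $\sum_kC_k\le C$ and*
$$h(S_k,C_k)\ge(1-\rho)h_k^{(s)}\ \text{ for all }k,\qquad\text{where }\rho=\frac K{2C}\Bigl(\ln\frac CK+7\Bigr).$$

*Proof.* For (a), take $C_k=\lceil c_k+\ln n_k+\frac52\rceil$. For (b), take $C_k=\lceil c_k+1+\frac12\ln(1/\varepsilon)\rceil$. The hit rate bounds follow from Theorem 1 and Lemma 2. The size bounds follow because rounding adds less than one slot per provider and $\sum_kc_k=C+1\le C+K/2$.

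For (c), set
$$\varepsilon=\frac K{2C},\qquad d=\frac12\ln\frac1\varepsilon,\qquad\theta=\frac{C-K(d+2)}{C+1}<1.$$
Then $1-\theta\le K(d+\frac52)/C$, so $\varepsilon+1-\theta\le K(d+3)/C\le\rho$. If $\theta\le0$, then $\rho\ge1$ and there is nothing to prove. Otherwise take $C_k=\lceil\theta c_k+1+d\rceil$. These sizes sum to at most $\theta(C+1)+K(d+2)=C$. Theorem 1(a), concavity of $\Phi_{S_k}$ and Lemma 2 give
$$h(S_k,C_k)\ge(1-\varepsilon)\Phi_{S_k}(\theta c_k)\ge(1-\varepsilon)\theta\,h_k^{(s)}\ge(1-\rho)h_k^{(s)}.\qquad∎$$

### B. Providers with Common Files

Now let the catalogs overlap arbitrarily. CP $k$ requests file $i$ at Poisson rate $\lambda_{k,i}\ge0$, independently of all other streams, and $\lambda_i=\sum_k\lambda_{k,i}$. One cached copy serves all providers. We divide $S$ into disjoint nonempty groups $V_1,\dots,V_P$ and send every request for a file of $V_p$ to slice $p$.

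Two providers may value the files of a group very differently, so preserving the total hit rate of each group is no longer enough. We instead protect each file. This requires a bound on the memory used by a timer equal to the mean age of the oldest cached file.

**Lemma 3.** *$M_S\bigl(\mathbb E\tau_{C+1}(S)\bigr)\le C+\ln C+7$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every grouping $V_1,\dots,V_P$ and every $0<\varepsilon<1$, there are slice sizes with*
$$\sum_pC_p\le C+\ln C+7+\frac P2\Bigl(\ln\frac1\varepsilon+4\Bigr)$$
*such that*
$$q_i(V_p,C_p)\le\max\{q_i(S,C),\varepsilon\}\qquad\text{for all }p\text{ and all }i\in V_p.\tag{4}$$
*In particular, every file, and hence every provider, keeps at least a fraction $1-\varepsilon$ of its hit rate under sharing.*

*Proof.* Let $T=\mathbb E\tau_{C+1}(S)$. By (1) and Jensen's inequality, $q_i(S,C)\ge e^{-\lambda_iT}$. Take $C_p=\lceil M_{V_p}(T)+1+\frac12\ln(1/\varepsilon)\rceil$. Theorem 1(a) gives (4), and Lemma 3 bounds $\sum_pM_{V_p}(T)=M_S(T)$. ∎

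### C. Implications

**Utilities.** Suppose each CP has a nondecreasing utility $U_k$ of its hit rate. The partition of Theorem 2(a) lowers no provider's utility, and it can be chosen without knowing the $U_k$.

In the scaling of [4], $K$ is fixed, $C\to\infty$, and the hit rates converge to positive limits at which the utilities are continuous. Since $\rho\to0$, Theorem 2(c) implies [4, Theorem 2]. It also supplies a rate, allows $K$ to grow, and needs no relation between the cache and catalog sizes.

**Size of the overhead.** If no catalog exceeds $10^9$ files, Theorem 2(a) uses fewer than 25 spare slots per provider. Moreover, $c_k$ exceeds the mean occupancy of CP $k$ in the existing shared cache by at most one. Slices can therefore be sized from mean occupancies at the cost of one more slot each.

**Number of slices.** For two overlapping catalogs, [4, Theorem 4] compares the aggregate miss probabilities of three slices and of sharing in the limit. Theorem 3 applies at finite size, to any number of providers, and to each provider separately. Assigning each file to the slice of any one of its providers needs at most $K$ slices.

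## IV. Lower Bounds

A shared cache averages out fluctuations in the requests for unpopular files, so it evicts popular files less often than a slice does. This effect is large enough to require the overheads above. In the next theorem, catalogs are disjoint and a partition has one slice per provider.

**Theorem 4.** *Let $0<\alpha<1$. The thresholds in (a) and (b) depend only on $\alpha$.*

*(a) For all sufficiently large $n$ and all $K\ge2$, there are a workload with $n_1=\dots=n_K=n$ and a size $C$ such that every partition of at most*
$$C+(1-\alpha)(K-1)\ln n$$
*slots has a strictly smaller aggregate hit rate than the shared cache of size $C$.*

*(b) For all sufficiently small $\varepsilon$ and all $K\ge2$, there are a workload and a size $C$ such that every partition of at most*
$$C+(1-\alpha)\frac{K-1}2\ln\frac1\varepsilon$$
*slots has aggregate hit rate below $(1-\varepsilon)\sum_kh_k^{(s)}$.*

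*(c) There are absolute constants $\gamma,m_0>0$ such that, for all $K\ge2$ and $C\ge m_0K$, there is a workload on which every partition of at most $C$ slots has aggregate hit rate at most*
$$\Bigl(1-\gamma\frac KC\ln\frac CK\Bigr)\sum_kh_k^{(s)}.$$

*Proof.* See Appendix D. ∎

If the aggregate hit rate falls by some fraction, then some provider loses at least that fraction. Hence the coefficient $1$ of $\ln n_k$ and the coefficient $\frac12$ of $\ln(1/\varepsilon)$ in Theorem 2 are the smallest that work for all $K$. The order of $\rho$ is optimal for each $K\ge2$ once $C/K$ is large.

The per-file guarantee also needs its logarithmic dependence on $C$.

**Theorem 5.** *There are a constant $\gamma'>0$ and infinitely many $C$ with the following property. For every $0<\varepsilon<1$, there is a workload with two groups for which (4) forces $C_1+C_2\ge C+\gamma'\ln C$.*

*Proof.* See Appendix E. ∎

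## V. Discussion and Related Work

**Open questions.** For fixed $K$ and catalogs of $n$ files, we locate the worst-case overhead for lossless partitioning only between $(K-1-o(1))\ln n$ and $K(\ln n+4)$. We do not determine the exact coefficient. We also do not treat correlated requests or unequal file sizes.

**Related work.** The closest result is that of Dehghan et al. [4], building on [1]. They match the characteristic time of each slice to that of the shared cache. They also note that sharing can win in small systems, and Theorem 4 shows that it can win in arbitrarily large ones. Tan et al. [5] derive large-cache miss ratios for pooled and separated flows with heavy-tailed popularities. Their model allows infinite catalogs and unequal sizes. For processor caches, Brock et al. [8] use a locality model to reduce sharing to partitioning. Sizing slices by mean occupancy follows their "natural partition".

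The CT approximation goes back to Fagin [2] and Che et al. [3]. Fricker et al. [7] explain its accuracy through a Gaussian approximation. Jiang et al. [9] prove a per-file error of $O(\sqrt{\log C/C})$ for a class of independent stationary request processes, under a condition on the popularity tail. Such error estimates compare sharing and partitioning only approximately. Theorem 1(b) and Lemma 2 are exact one-sided inequalities for all popularities, which is what makes Theorem 2(a) possible.

Comparing caches by granting one of them extra memory goes back to Sleator and Tarjan [10]. Lemma 1 is an identity of the kind used in Stein's method [11], and is an analogue of the classical identity for the gamma distribution. Turning such an identity into a differential inequality for a Laplace transform is a standard technique; see, for example, [12].

## VI. Conclusion

For unit-size files and independent Poisson requests, providers with disjoint catalogs can be isolated in an LRU cache at little cost, whatever their popularities. Logarithmically many spare slots per provider remove all loss. Without spare slots, the worst-case relative loss has order $(K/C)\ln(C/K)$ for large $C/K$. When catalogs overlap, a logarithmic overhead preserves a fraction $1-\varepsilon$ of every file's hit rate.

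## Appendix A. Proof of Lemma 1

Fix $i\in V$ and write $\pi=\pi_i$, so that $X_i$ has density $\pi'=\lambda_i(1-\pi)$. Condition on the other ages, and let $a$ and $b$ be the $(m-1)$th and $m$th smallest of them. Set $a=0$ if $m=1$, and $b=\infty$ if $m=|V|$.

Then $\tau=a$ if $X_i<a$, $\tau=X_i$ if $a<X_i<b$, and $\tau=b$ if $X_i>b$. The middle case is the event $J=i$. Adding the three cases, the conditional expectation of $(\pi(\tau)-\mathbf 1\{X_i\le\tau\})\psi(\tau)$ is
$$\bigl[\pi(1-\pi)\psi\bigr]_a^b-\int_a^b(1-\pi)\psi\,\pi'\,dt=\int_a^b\bigl(\pi(1-\pi)\psi'-\pi\pi'\psi\bigr)dt=\int_a^b\Bigl(\frac{\pi\psi'}{\lambda_i}-\pi\psi\Bigr)\pi'\,dt.$$
The growth condition makes all terms integrable and makes the boundary term at infinity vanish. Therefore
$$\mathbb E\bigl[(\pi_i(\tau)-\mathbf 1\{X_i\le\tau\})\psi(\tau)\bigr]=\mathbb E\Bigl[\Bigl(\frac{\pi_i(\tau)}{\lambda_i}\psi'(\tau)-\pi_i(\tau)\psi(\tau)\Bigr)\mathbf 1\{J=i\}\Bigr].$$
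Summing over $i$ and using $\sum_i\mathbf 1\{X_i\le\tau\}=m$ gives (2). ∎

## Appendix B. Proof of Theorem 1

If $m\ge n$ there are no misses, so assume $m<n$.

**A bound on each miss probability.** Let $T>0$ and $d\ge0$ satisfy $m\ge M_V(T)+1+d$. Put $x_i=\lambda_iT$ and $y=TM_V'(T)>0$. We claim that
$$q_i(V,m)\le(1+x_i/y)^{-(y+d)}.\tag{5}$$

Rescale time so that $T=1$. Let $\tau=\tau_m(V)$ and $L(x)=\mathbb Ee^{-x\tau}$ for $x\ge0$. Applying (2) and (3) with $\psi(t)=e^{-xt}$ gives
$$\mathbb E\bigl[(M_V(\tau)-m+1)e^{-x\tau}\bigr]\ge-x\,\mathbb E\bigl[\tau e^{-x\tau}\bigr].$$
By concavity, $M_V(\tau)\le M_V(1)+y(\tau-1)$, so $M_V(\tau)-m+1\le y\tau-(y+d)$. Hence
$$-(y+x)L'(x)\ge(y+d)L(x).$$
Integrating from $L(0)=1$ gives $L(x)\le(1+x/y)^{-(y+d)}$. The upper bound in (1) now proves (5).

We also use the following inequality, valid for $x,d\ge0$ and $y>0$:
$$(1+x/y)^{-(y+d)}\le e^{-\min\{x,2d\}}.\tag{6}$$
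For $x\le2d$, the bound $\ln(1+u)\ge u/(1+u/2)$ gives $(y+d)\ln(1+x/y)\ge x(y+d)/(y+x/2)\ge x$. For $x>2d$, (6) follows because its left side decreases in $x$.

**Part (a).** Apply (5) and (6) with $T=T_V(c)$ and $d=\frac12\ln(1/\varepsilon)$. This gives the bound on $q_i$, and hence $1-q_i\ge(1-\varepsilon)\pi_i(T)$. Multiply by $\lambda_i$ and sum.

**Part (b).** Here $n>m\ge3$. Put $c'=c+1<n$, $T=T_V(c')$ and $d=\ln n+\frac12>1$. Then $m\ge c'+1+d$, so (5) holds with $y=T\Psi_V(c')$.

Files with $x_i\le2d$ have $q_i\le e^{-x_i}$. Their total miss rate is therefore at most $\Psi_V(c')$.

For a file with $x_i>2d$, we use (5), and then (6) with $d-1$ in place of $d$:
$$x_iq_i\le\frac{x_i}{1+x_i/y}\,(1+x_i/y)^{-(y+d-1)}\le ye^{-2(d-1)}=\frac{ey}{n^2}.$$
Thus $\lambda_iq_i\le e\Psi_V(c')/n^2$. Each such file contributes at least $1-e^{-2}$ to $M_V(T)=c'$, so there are at most $c'/(1-e^{-2})$ of them. Since $e/(1-e^{-2})<4$ and $4c'(n-c')\le n^2$,
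$$\sum_{i\in V}\lambda_iq_i\le\Bigl(1+\frac{4c'}{n^2}\Bigr)\Psi_V(c')\le\Bigl(1+\frac1{n-c'}\Bigr)\Psi_V(c')=\frac{n-c}{n-c'}\,\Psi_V(c').$$
The last expression is at most $\Psi_V(c)$, because $\Psi_V$ is convex and $\Psi_V(n)=0$. ∎

## Appendix C. Proof of Lemma 3

Write $M=M_S$, $m=C+1$ and $\tau=\tau_m(S)$. Rescale time so that $\mathbb E\tau=1$. Define
$$z=M(1)+1,\qquad\widetilde M(t)=M(t)+1-e^{-t},\qquad g(t)=\int_0^1\widetilde M'(1-u+ut)\,du.$$
Then $(t-1)g(t)=\widetilde M(t)-\widetilde M(1)$. The function $g$ is a positive mixture of decreasing exponentials, so it is decreasing and log-convex. Hence $\psi=1/g$ is increasing and $\ln\psi$ is concave.

We have $g(0)=\widetilde M(1)\le z$ and $g(2)\ge e^{-1}-e^{-2}>\frac18$. For $0\le t\le2$, concavity of $\ln\psi$ gives
$$\frac{t\psi'(t)}{\psi(t)}\le\ln\frac{\psi(t)}{\psi(0)}\le\ln\frac{g(0)}{g(2)}\le\ln(8z).$$
For $t\ge2$, the formula $\psi(t)=(t-1)/(\widetilde M(t)-\widetilde M(1))$ gives $\psi(t)\le8t$ and $t\psi'(t)/\psi(t)\le t/(t-1)\le2\le\ln(8z)$. Lemma 1 therefore applies, and with (3) it yields
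$$\mathbb E[(M(\tau)-m)\psi(\tau)]\le\mathbb E[\tau\psi'(\tau)]\le\ln(8z)\,\mathbb E\psi(\tau).$$
Since $\widetilde M(\tau)-\widetilde M(1)\le M(\tau)-M(1)+1$,
$$0=\mathbb E[\tau-1]=\mathbb E\bigl[(\widetilde M(\tau)-\widetilde M(1))\psi(\tau)\bigr]\le\bigl(m+\ln(8z)-M(1)+1\bigr)\mathbb E\psi(\tau).$$
Thus $M(1)\le C+2+\ln(8z)$. Using $\ln z\le z/e$, we get $(1-1/e)z\le C+3+\ln8$, and so $z\le10C$. Substituting back gives $M(1)\le C+2+\ln(80C)\le C+\ln C+7$. ∎

## Appendix D. Proof of Theorem 4

Let $x$ be a large integer and $y=x^2$. Consider a catalog $V$ with $r$ *hot* files, each of rate $x$, and $s$ *cold* files, each of rate $y/s$.

**Lemma 4.** *For every $0<\eta\le\frac1{10}$ there are $\delta>0$ and $x_0$ such that, if $x\ge x_0$, $1\le r\le\delta xe^x$, $s\ge x^4$ and $d\in[0,x]$ is an integer, then*
$$\mathbb Ee^{-x\tau_{r+y+d+1}(V)}\ge\exp\Bigl(-x+\frac12-\frac dx-\eta\Bigr).$$

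*Proof.* Choose $b>1$ with $1-2/(b-1)^2\ge e^{-\eta/4}$. Then choose $\delta>0$ with $1-4\delta e^b/\eta\ge e^{-\eta/4}$. Put
$$t_0=1-b/x,\qquad D=\lfloor\eta x/4\rfloor,\qquad j=y+d+D+1.$$
For large $x$, we have $t_0>0$ and $j\le2y\le s$.

The $j$th smallest cold age is a sum of independent exponential spacings with rates $y(1-l/s)\ge y-2$, for $0\le l<j$. Rescaling each spacing bounds it above by a gamma variable $\Gamma$ of shape $j$ and rate $y-2$, independent of the hot ages.

Let $G$ be the event that at most $D$ hot files have age above $t_0$. By Markov's inequality,
$$\mathbb P(G)\ge1-\frac{re^{-x+b}}{D+1}\ge e^{-\eta/4}.$$
On $G\cap\{\Gamma\ge t_0\}$, at least $r-D+j=r+y+d+1$ files have age at most $\Gamma$. Hence
$$\mathbb Ee^{-x\tau_{r+y+d+1}(V)}\ge\mathbb P(G)\,\mathbb E[e^{-x\Gamma};\Gamma\ge t_0]=\mathbb P(G)\Bigl(1+\frac x{y-2}\Bigr)^{-j}\mathbb P(\Gamma'\ge t_0),$$
where $\Gamma'$ is gamma with shape $j$ and rate $y-2+x$.

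The mean of $\Gamma'$ is at least $1-1/x$ and its variance is at most $2/x^2$. Chebyshev's inequality gives $\mathbb P(\Gamma'\ge t_0)\ge1-2/(b-1)^2\ge e^{-\eta/4}$. Finally, uniformly in $d$,
$$j\ln\Bigl(1+\frac x{y-2}\Bigr)=j\Bigl(\frac1x-\frac1{2x^2}+O(x^{-3})\Bigr)=x-\frac12+\frac{d+D}x+O(1/x).$$
Since $D/x\le\eta/4$, the lemma follows for large $x$. ∎

**Lemma 5.** *Take $\eta$ and $\delta$ as in Lemma 4, and let $x$ be sufficiently large in terms of $\eta$. Give each of $K\ge2$ providers its own copy of $V$. Suppose that*
$$1\le r\le\delta xe^x,\qquad s\ge x^4,\qquad rs\ge x^4e^x,\qquad K(r+y)\le C<K(r+s),$$
*and that $d$ is an integer with $0\le d\le(\frac{K-1}{2K}-2\eta)x$. Then every partition of at most $K(r+y+d)$ slots has aggregate hit rate at most $(1-\eta e^{-x}/5)\sum_kh_k^{(s)}$.*

*Proof.* **The shared cache.** There are only $Kr$ hot files, so $\tau_C(S)$ is at least the $(Ky)$th smallest cold age. The spacings of the cold ages are independent exponentials with rates at most $Ky$. By (1), a hot file misses with probability at most
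$$\Bigl(1+\frac x{Ky}\Bigr)^{-Ky}\le a:=\exp\Bigl(-x+\frac1{2K}\Bigr).$$
Hence $h_k^{(s)}\ge rx(1-a)$.

**One slice.** Let $m=r+y+d$, and let $q$ be the miss probability of a hot file in a slice of size $m$. By (1) and Lemma 4, $q\ge e^\eta a\ge e^{-x}$. In particular, $q-a\ge\eta q/2$.

The slice holds $m-r(1-q)=y+d+rq$ cold files on average. Its cold hit rate is therefore
$$\frac ys(y+d+rq)\le\frac{2x^4}s+rq\le2re^{-x}+rq\le3rq.$$
Thus $h(V,m)\le rx(1-q)+3rq\le rx$. For $x\ge12/\eta$,
$$h_k^{(s)}-h(V,m)\ge rq\Bigl(\frac{\eta x}2-3\Bigr)\ge\frac\eta4e^{-x}rx\ge\frac\eta4e^{-x}h(V,m).$$
It follows that $h(V,m)\le(1-\eta e^{-x}/5)h_k^{(s)}$.

**Unequal slices.** It remains to show that $\sum_kh(V,C_k)\le Kh(V,m)$ whenever $\sum_kC_k\le Km$. This holds if the nondecreasing sequence $h(V,l)$ is concave in $l$, which we check by a standard exchange argument.

The $l$th increment is $\mathbb E\lambda_{J_l}$, where $J_l$ is the $l$th youngest file, and it is zero for $l>|V|$. Condition on $J_1,\dots,J_{l-1}$, and let $\Lambda$ be the total rate of the remaining files. Then $(J_l,J_{l+1})=(u,v)$ has probability $\lambda_u\lambda_v/(\Lambda(\Lambda-\lambda_u))$. When $\lambda_u\ge\lambda_v$, this is at least the probability of $(v,u)$. Hence $\mathbb E\lambda_{J_l}\ge\mathbb E\lambda_{J_{l+1}}$. ∎

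**Parts (a) and (b).** Take $\eta=\alpha/10$, $C=K(r+y)$ and $d=\lfloor(\frac{K-1}{2K}-2\eta)x\rfloor$. Since $K\le2(K-1)$, for $x$ large in terms of $\alpha$,
$$Kd\ge(K-1)\Bigl(\bigl(\tfrac12-4\eta\bigr)x-2\Bigr)\ge(1-0.9\alpha)(K-1)\frac x2.\tag{7}$$

For (a), let $r=\lfloor n/2\rfloor$ and $s=n-r$, and let $x$ be the largest integer with $x^4e^x\le r^2$. Then $x\sim2\ln n$ and $r=\Theta(x^2e^{x/2})$, so the conditions of Lemma 5 hold for large $n$. That lemma and (7) give (a).

For (b), let $x$ be the largest integer with $\eta e^{-x}/5>\varepsilon$, and take $r=1$ and $s=\lceil x^4e^x\rceil$. Then $x\sim\ln(1/\varepsilon)$, and Lemma 5 and (7) give (b).

**Part (c).** Take $\eta=\frac1{10}$ and $\ell=\lfloor C/K\rfloor$. Let $x$ be the least positive integer with $\delta xe^x\ge\ell$, so that $x\sim\ln\ell$. Put $r=\ell-x^2$, $s=\lceil x^4e^x\rceil$ and $d=1$.

For large $\ell$ the conditions of Lemma 5 hold, because $\frac{K-1}{2K}-2\eta\ge\frac1{20}$. Also $C<K(r+y+1)$, so the lemma covers every partition of at most $C$ slots. By minimality of $x$, we have $e^{-x}>\delta(x-1)/(e\ell)$. The relative loss $\eta e^{-x}/5$ is therefore at least an absolute constant times $(K/C)\ln(C/K)$. ∎

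## Appendix E. Proof of Theorem 5

Use the catalog $V$ of Lemma 4 with $\eta=\frac1{10}$, $r=\lfloor\delta xe^x\rfloor$ and $s=x^4$. Let $A_1$ be its set of hot files and $A_2$ its set of cold files. Put $C=r+y+1$, $\tau=\tau_C(V)$ and $T=\mathbb E\tau$.

Since $\tau$ is at least the $y$th smallest cold age, $T\ge1$. Lemma 1 with $\psi=1$ gives $\mathbb EM_V(\tau)\le C$, and Jensen's inequality gives $M_{A_2}(T)\ge\mathbb EM_{A_2}(\tau)$. By Lemma 4 with $d=0$,
$$M_V(T)-C\ge M_{A_1}(T)-\mathbb EM_{A_1}(\tau)=r\bigl(\mathbb Ee^{-x\tau}-e^{-xT}\bigr)\ge re^{-x}(e^{2/5}-1)\ge\frac\delta6\ln C\tag{8}$$
for large $x$. The last step uses $re^{-x}\sim\delta x$ and $\ln C\sim x$.

Form group $V_p$, for $p=1,2$, by adding to $A_p$ one *probe* file of rate $\xi$. In the shared cache, a probe has hit probability $\mathbb E(1-e^{-\xi\sigma})$, where $\sigma$ is the $C$th smallest age among $V$ and the other probe. We have $\sigma\le\tau$, and $\sigma\to\tau$ in probability as $\xi\to0$. By dominated convergence, this hit probability is $\xi(T+o(1))$. For small $\xi$, the probe's miss probability exceeds $\varepsilon$, so (4) requires its slice to give it at least the same hit probability.

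Suppose that $1\le C_p<M_{A_p}(T)$. Write $n=|A_p|$, and let $\lambda$ be the common rate of the files in $A_p$. Then
$$\mathbb E\tau_{C_p}(A_p)=\sum_{l=n-C_p+1}^n\frac1{l\lambda}\le\frac1\lambda\ln\frac n{n-C_p}=T_{A_p}(C_p)<T.$$
The probe's hit probability in its slice is at most $\xi\,\mathbb E\tau_{C_p}(A_p)$, so (4) fails for small $\xi$. It also fails for $C_p=0$.

Only finitely many sizes are involved, so a single small $\xi$ excludes them all. Hence (4) forces $C_1+C_2\ge M_{A_1}(T)+M_{A_2}(T)=M_V(T)$, and (8) completes the proof. ∎
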